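\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\EG}{\mathcal{E}_G}
\newcommand{\EZ}{\mathcal{E}_0}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Direct Energy Proof of Convergence for\\ Jin--Xin Relaxation PINNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A physics-informed neural network (PINN) trained on the Jin--Xin system with
relaxation parameter $\eps$ is meant to approximate the underlying conservation
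law. For scalar laws in the smooth regime, Lorin, Tang, Yang, and Zhu bound its
$L^2$ error by $C_1\EG+C_2\eps^{1/4}$, where $\EG$ is the generalization error and
$C_1$ does not depend on $\eps$. Their argument combines a symmetrizer estimate
with the $L^1$ theory of the relaxation limit. We prove the theorem from one
energy identity for a sum of two squares. The proof needs no symmetrizer, no
relaxation-limit theorem, and no sub-characteristic condition, and it gives
$\eps^{1/2}$ in place of $\eps^{1/4}$. As in the original statement, $C_1$ involves
the weight of the $H^1$ penalty in $\EG$. A second short estimate, independent of
the first, removes this dependence under the sub-characteristic condition and
also yields the scalar $\eps$-uniform stability theorem.
\end{abstract}

\noindent\textbf{Key words.} Physics-informed neural networks, conservation laws,
Jin--Xin relaxation, energy method, error estimates

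\smallskip
\noindent\textbf{MSC codes.} 35L65, 65M15, 68T07

%======================================================================
\section{Introduction}\label{sec:intro}
We study the Cauchy problem for a scalar conservation law,
\begin{equation}\label{eq:law}
  \partial_t u+\partial_x f(u)=0,\qquad u(0,x)=u_0(x),
\end{equation}
on the strip $\Omega=(0,T)\times\R$, and write $u^0$ for its entropy solution.
Jin and Xin \cite{JinXin} approximate \eqref{eq:law} by a semilinear system in
which an auxiliary variable $v$ relaxes to $f(u)$ on a time scale $\eps$.

Lorin, Tang, Yang, and Zhu \cite{LTYZ} train a physics-informed neural network
(PINN) \cite{Raissi} $(u_\theta,v_\theta)$ on this system while lowering $\eps$ in
stages. Their main result \cite[Theorem~3.10]{LTYZ} states that, for $u^0$ in the
smooth regime,
\begin{equation}\label{eq:target}
  \|u_\theta-u^0\|_{L^2(\Omega)}\le C_1\,\EG+C_2\,\eps^{1/4},
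\end{equation}
with $C_1$ independent of $\eps$. The generalization error $\EG$ consists of the
residuals and an $H^1$ penalty with weight $\lambda>0$. The constant $C_1$ comes
from \cite[Theorem~3.8]{LTYZ} and is allowed to depend on $\lambda$.

The proof in \cite{LTYZ} passes through the exact relaxed solution $u^\eps$. The
difference $u_\theta-u^\eps$ is estimated with a variable symmetrizer. The
difference $u^\eps-u^0$ is estimated by quoting the $BV$ and $L^1$ theory of the
relaxation limit \cite{Natalini,LiuWarnecke} and interpolating. The symmetrizer
contains the secant slope of $f$ between $u^\eps$ and $u_\theta$, and this slope is
differentiated. As written, that step needs a uniform Lipschitz bound on the
network in addition to the one assumed for $u^\eps$.

\paragraph{Related work.}
Comparing with a Lipschitz solution in $L^2$ is the relative entropy method of
Dafermos \cite{Dafermos} and DiPerna \cite{DiPerna}; identity \eqref{eq:flux} below
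is its quadratic scalar case. Giesselmann, Makridakis, and Pryer \cite{GMP} use
the method to bound errors by residuals. For relaxation limits, the closest
earlier work is that of Tzavaras \cite{Tzavaras}, which starts from a convex
entropy of the relaxation system in the sense of \cite{CLL}. For the nonlinear
Jin--Xin system such entropies are implicit, and are obtained by inverting the
maps $s\mapsto as\pm f(s)$, where $a$ is the relaxation speed
\cite{Bouchut,Serre}. An alternative is a modulated functional containing first
derivatives of the error \cite{AMT,MT}. Mahmoud \cite{Mahmoud} gives an explicit
treatment for linear $f$. In these works $(u^0,f(u^0))$ plays the role of an
approximate solution of the relaxation system, and its defect is absorbed by the
damping. We use the same device, and the rate $\eps^{1/2}$ for exact solutions in
the smooth regime is not new.

Our simplification is to compare the network with $u^0$ directly, in the variables
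$e=u_\theta-u^0$ and $z=v_\theta-f(u_\theta)$. In these variables the stiff term is
the pure damping $-z/\eps$, and the plain energy $a^2\|e\|^2+\|z\|^2$ suffices.
The cost is one forcing term, $\partial_t f(u_\theta)$. The damping makes its
contribution small by a factor $\sqrt\eps$, and $\EG$ already controls it.

This proves \eqref{eq:target} with a better rate and fewer hypotheses
(Theorem~\ref{thm:main}). We then show that, under the sub-characteristic
condition, $C_1$ can be taken independent of $\lambda$ as well
(Corollary~\ref{cor:free}). That supplement adapts the entropy of
\cite{Bouchut,Serre} to the error equations and is not needed for
Theorem~\ref{thm:main}. Like \eqref{eq:target}, our results are scalar and do not
cover shocks.

Section~\ref{sec:setting} fixes the notation, Section~\ref{sec:theory} contains the
estimates, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:hyp}
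checks that the hypotheses of \cite{LTYZ} imply ours.

%======================================================================
\section{The relaxation system and its PINN approximation}\label{sec:setting}
We write $\|\cdot\|$ and $\|\cdot\|_\Omega$ for the norms of $L^2(\R)$ and
$L^2(\Omega)$. Throughout,
\[
  f\in C^2(\R),\qquad f(0)=0,\qquad |f'|\le L,\qquad u_0\in H^1(\R),
\]
all of which is assumed in \cite[Theorem~3.10]{LTYZ}.

\subsection{Relaxation formulation}
Fix $a>0$ and $0<\eps\le1$. The Jin--Xin system is $\Res_u=\Res_v=0$, where
\begin{equation}\label{eq:res}
  \Res_u[u,v]=\partial_t u+\partial_x v,\qquad
  \Res_v[u,v]=\partial_t v+a^2\partial_x u+\frac{v-f(u)}{\eps}.
\end{equation}
Its solution in $H^1(\Omega)^2$ with data $(u_0,f(u_0))$ is denoted by
$(u^\eps,v^\eps)$. Remark~\ref{rem:data} treats $\eps>1$ and data off equilibrium.

\subsection{Residuals and generalization error}
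For a network $(u_\theta,v_\theta)$, abbreviate $\Res_u=\Res_u[u_\theta,v_\theta]$
and $\Res_v=\Res_v[u_\theta,v_\theta]$. The generalization error of \cite{LTYZ} is
given by $\EG^2=\EZ^2+\lambda\mathcal P^2$, where
\begin{align*}
  \EZ^2&=\|\Res_u\|_\Omega^2+\|\Res_v\|_\Omega^2
     +\|u_\theta(0)-u_0\|^2+\|v_\theta(0)-f(u_0)\|^2,\\
  \mathcal P^2&=\int_0^T\bigl(\|u_\theta(t)\|_{H^1(\R)}^2
     +\|v_\theta(t)\|_{H^1(\R)}^2\bigr)\dd t .
\end{align*}
If $\EG=\infty$ there is nothing to prove. Otherwise \eqref{eq:res} shows that the
time derivatives are also square integrable, so
$(u_\theta,v_\theta)\in H^1(\Omega)^2$. We use no other property of the network.
Since $\partial_tu_\theta=\Res_u-\partial_xv_\theta$,
\begin{equation}\label{eq:ut}
  \|\partial_tu_\theta\|_\Omega\le(1+\lambda^{-1/2})\,\EG .
\end{equation}

%======================================================================
\section{Theoretical analysis}\label{sec:theory}

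\subsection{Regularity assumptions}
By the smooth regime we mean that
\begin{equation}\tag{S}\label{eq:S}
  u^0\in H^1(\Omega),\qquad \|u^0\|_{W^{1,\infty}(\Omega)}\le M .
\end{equation}
This holds whenever $u^0$ is bounded and Lipschitz. It also follows from the
hypothesis
\begin{equation}\tag{H}\label{eq:H}
  \|u^\eps\|_{W^{1,\infty}(\Omega)}\le M\qquad\text{for all }0<\eps\le1
\end{equation}
of \cite{LTYZ}; see Lemma~\ref{lem:S}. The Taylor remainder of the flux satisfies
\begin{equation}\label{eq:q}
  q(s,u):=f(u+s)-f(u)-f'(u)s,\qquad
  |q(s,u)|\le Ks^2\quad(|u|\le M,\ s\in\R),
\end{equation}
with $K=2L+\max_{|y|\le M+1}|f''(y)|$. Indeed, Taylor's formula applies for
$|s|\le1$, and $|q|\le2L|s|$ otherwise. Below, $C$ depends only on $T,a,L,K,M$.

\subsection{Convergence of the method}\label{subsec:main}

\begin{theorem}[Convergence]\label{thm:main}
Assume \eqref{eq:S}. Every pair $(u_\theta,v_\theta)\in H^1(\Omega)^2$ satisfies
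\begin{equation}\label{eq:main}
  \sup_{0\le t\le T}\|u_\theta(t)-u^0(t)\|
  \le C\,\EZ+C\sqrt\eps\,\bigl(\|\partial_tu_\theta\|_\Omega
      +\|\partial_xu^0\|_\Omega\bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:main2}
  \|u_\theta-u^0\|_\Omega
  \le C\bigl(1+\sqrt{\eps/\lambda}\,\bigr)\EG
     +C\|\partial_xu^0\|_\Omega\,\eps^{1/2},
\end{equation}
and \eqref{eq:target} holds with $C_1=C(1+\lambda^{-1/2})$ and
$C_2=C\|\partial_xu^0\|_\Omega$, both independent of $\eps$.
\end{theorem}

\begin{proof}
Put $u=u^0$, $e=u_\theta-u$, and $z=v_\theta-f(u_\theta)$. Then
$e,z\in H^1(\Omega)$, and \eqref{eq:law} and \eqref{eq:res} give
\begin{align}
  \partial_te+\partial_xz+\partial_x\bigl(f(u_\theta)-f(u)\bigr)&=\Res_u,
     \label{eq:e}\\
  \partial_tz+a^2\partial_xe+z/\eps&=w,
     \qquad w:=\Res_v-a^2\partial_xu-f'(u_\theta)\partial_tu_\theta.\label{eq:z}
\end{align}
By the chain rule,
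\begin{equation}\label{eq:flux}
  e\,\partial_x\bigl(f(u_\theta)-f(u)\bigr)
  =\partial_x\int_u^{u_\theta}(s-u)f'(s)\dd s+q(e,u)\,\partial_xu .
\end{equation}
Multiply \eqref{eq:e} by $a^2e$ and \eqref{eq:z} by $z$, add, and integrate in $x$.
The cross terms form $a^2\partial_x(ez)$. This and the first term on the right of
\eqref{eq:flux} integrate to zero, since $e$ and $z$ vanish at $x=\pm\infty$ for
almost every $t$. Thus $E=a^2\|e\|^2+\|z\|^2$ satisfies
\[
  \frac12E'+\frac1\eps\|z\|^2
  =\int_\R\bigl(a^2e\,\Res_u-a^2q(e,u)\,\partial_xu+zw\bigr)\dd x .
\]
Using \eqref{eq:q} and $zw\le z^2/\eps+\eps w^2/4$, we get
\[
  E'\le(1+2KM)E+a^2\|\Res_u\|^2+\frac\eps2\|w\|^2 .
\]
Now $E(0)\le C\EZ^2$, because $|z(0)|\le|v_\theta(0)-f(u_0)|+L|e(0)|$. Also
$\|w\|_\Omega\le\EZ+a^2\|\partial_xu\|_\Omega+L\|\partial_tu_\theta\|_\Omega$.
Gr\"onwall's inequality gives \eqref{eq:main}, and \eqref{eq:ut} then gives
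\eqref{eq:main2}.
\end{proof}

\begin{remark}
The proof uses neither \eqref{eq:H} nor any relation between $a$ and $f'$. It
therefore also covers the last sentence of \cite[Theorem~3.10]{LTYZ}, in which
these two hypotheses are dropped, with constants uniform in $\eps$.
\end{remark}

\begin{remark}[The weight $\lambda$]\label{rem:lambda}
The trace inequality
$\|u_\theta(0)\|\le T^{-1/2}\|u_\theta\|_\Omega+T^{1/2}\|\partial_tu_\theta\|_\Omega$
and \eqref{eq:ut} give
\begin{equation}\label{eq:floor}
  \|u_0\|\le C(T,\lambda)\,\EG .
\end{equation}
So for $u_0\ne0$ the limit $\EG\to0$ requires $\lambda\to0$, and a bound with
unspecified dependence on $\lambda$ would say little. The constant in
\eqref{eq:main2} is uniform over all $\lambda\ge\eps$. For smaller $\lambda$,
\eqref{eq:main} still gives the error $O(\EZ+\sqrt\eps)$ if the penalty
$\mathcal P$ stays bounded. The next subsection gives convergence as
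$\EG,\eps\to0$ with no restriction on $\lambda$ or $\mathcal P$.
\end{remark}

\subsection{From generalization error to total error without the penalty}
\label{subsec:free}
We now assume the sub-characteristic condition
\begin{equation}\label{eq:sub}
  |f'|\le L<a .
\end{equation}
It suffices that \eqref{eq:sub} hold on a compact interval containing the values
of the two functions being compared, as in the proof of
\cite[Theorem~3.8]{LTYZ}. One can then modify $f$ outside that interval without
changing the residuals.

\begin{proposition}[$\eps$-uniform stability]\label{prop:stab}
Assume \eqref{eq:sub}. Let $(u,v),(\tilde u,\tilde v)\in H^1(\Omega)^2$ with
$\|u\|_{W^{1,\infty}(\Omega)}\le M$. Set $e=\tilde u-u$, $d=\tilde v-v$, and
$r_j=\Res_j[\tilde u,\tilde v]-\Res_j[u,v]$ for $j\in\{u,v\}$. Then
\[
  \sup_{0\le t\le T}\bigl(\|e(t)\|^2+\|d(t)\|^2\bigr)
  \le C\bigl(\|e(0)\|^2+\|d(0)\|^2+\|r_u\|_\Omega^2+\eps\|r_v\|_\Omega^2\bigr).
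\]
\end{proposition}

\begin{proof}
Let $g(s,u)=f(u+s)-f(u)$ and $z=d-g(e,u)$. With $p_\pm=ae\pm d$ and
$D_\pm=\partial_t\pm a\partial_x$, the error equations read
\[
  D_\pm p_\pm=a\,r_u\pm(r_v-z/\eps).
\]
The maps $s\mapsto as\pm g(s,u)$ vanish at $0$ and have slopes in $[a-L,a+L]$.
Their inverses $\sigma_\pm(\cdot,u)$ therefore have slopes in
$J=[\frac1{a+L},\frac1{a-L}]$. Define
\[
  h_\pm(p,u)=\int_0^p\sigma_\pm(y,u)\dd y
  =p\,\sigma-\int_0^{\sigma}\bigl(as\pm g(s,u)\bigr)\dd s,
  \qquad \sigma=\sigma_\pm(p,u).
\]
The first expression shows that $\partial_ph_\pm=\sigma_\pm$ and that $h_\pm$ is
comparable to $p^2$. The second is stationary in $\sigma$, so
$\partial_uh_\pm=\mp q(\sigma_\pm,u)$. In particular
$h_\pm(p_\pm,u)\in W^{1,1}(\Omega)$, and
\[
  H(t)=\int_\R\bigl(h_+(p_+,u)+h_-(p_-,u)\bigr)\dd x
\]
is comparable to $\|e\|^2+\|d\|^2$. Write $s_\pm=\sigma_\pm(p_\pm,u)$, so that
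$\|s_\pm\|^2\le CH$. Integrating $D_+h_++D_-h_-$ in $x$ gives
\begin{equation}\label{eq:Hprime}
  H'=\int_\R\Bigl(a(s_++s_-)r_u+(s_+-s_-)(r_v-z/\eps)
     -q(s_+,u)D_+u+q(s_-,u)D_-u\Bigr)\dd x .
\end{equation}
Since $p_\pm=(ae\pm g(e,u))\pm z$, the mean value theorem gives
$s_\pm=e\pm\kappa_\pm z$ with $\kappa_\pm\in J$. Hence
\[
  (s_+-s_-)(r_v-z/\eps)=(\kappa_++\kappa_-)(zr_v-z^2/\eps)
  \le\frac{\eps\,r_v^2}{2(a-L)} .
\]
With \eqref{eq:q} and $|D_\pm u|\le(1+a)M$, this yields
$H'\le C(H+\|r_u\|^2+\eps\|r_v\|^2)$. Gr\"onwall's inequality finishes the proof.
\end{proof}

\begin{corollary}\label{cor:free}
Assume \eqref{eq:sub} and let $(u_\theta,v_\theta)\in H^1(\Omega)^2$. With $C$
independent of both $\eps$ and $\lambda$, the following hold.
\begin{enumerate}
\item[(i)] Under \eqref{eq:H},
  $\|u_\theta-u^\eps\|_\Omega+\|v_\theta-v^\eps\|_\Omega\le C\,\EZ\le C\,\EG$.
\item[(ii)] Under \eqref{eq:S},
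  $\sup_t\|u_\theta(t)-u^0(t)\|\le C\,\EZ+C\|\partial_xu^0\|_\Omega\,\eps^{1/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:stab} with $(\tilde u,\tilde v)=(u_\theta,v_\theta)$.
For (i), take $(u,v)=(u^\eps,v^\eps)$, whose residuals vanish. For (ii), take
$(u,v)=(u^0,f(u^0))$, whose residuals are $0$ and
$(a^2-f'(u^0)^2)\,\partial_xu^0$.
\end{proof}

\begin{remark}
Part (i) is the scalar case of \cite[Theorem~3.8]{LTYZ}, with a constant that
depends on $M$ and $K$, as in the proof given there, but not on $\lambda$. The
printed form, with a constant depending only on $T,a,L,\lambda$, also follows, and
without \eqref{eq:H}. Compare $(u^\eps,v^\eps)$ with $(u,v)=(0,0)$. The last two
terms of \eqref{eq:Hprime} vanish, so
$\|u^\eps\|_\Omega+\|v^\eps\|_\Omega\le C(T,a,L)\|u_0\|$. Now use
\eqref{eq:floor}, $\mathcal P\le\lambda^{-1/2}\EG$, and the triangle inequality.
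\end{remark}

\begin{remark}[Systems]
Theorem~3.8 of \cite{LTYZ} is worded for systems, but only its scalar case is
proved there or used for \eqref{eq:target}. For systems, its constant cannot
depend on $T,a,L,\lambda$ alone. Take $a=1$ and $f(u_1,u_2)=(u_2,\delta^2u_1)$ with
$0<\delta\le\frac12$. This flux is strictly hyperbolic and sub-characteristic, and
$L=1$. For $u_0=(0,\phi)$ with $\phi\in C_c^\infty(\R)$, the zero network has
$\EG=\sqrt2\|\phi\|$. The estimate would thus bound $(u^\eps,v^\eps)$ in
$L^2(\Omega)$ by a fixed multiple of $\|\phi\|$. As $\eps=\delta\to0$, any weak
limit satisfies $v=(u_2,0)$ and $\partial_tu+\partial_xv=0$ with data $u_0$, so
$u=(-t\phi',\phi)$. This would bound $\|\phi'\|$ by a fixed multiple of $\|\phi\|$
for every $\phi$, which is impossible.
\end{remark}

%======================================================================
\section{Conclusion}\label{sec:conclusion}
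The convergence theorem of \cite{LTYZ} follows from one energy identity in the
variables $u_\theta-u^0$ and $v_\theta-f(u_\theta)$, with rate $\eps^{1/2}$ and
without reference to the exact relaxed solution. The network needs either the
$H^1$ penalty or the sub-characteristic condition to control the term
$\partial_tf(u_\theta)$, and each is sufficient on its own. Both arguments rely on
a Lipschitz reference solution, so they apply only before shocks form.

%======================================================================
\appendix
\section{Comparison of hypotheses}\label{app:hyp}

\begin{lemma}\label{lem:S}
If $u^0\in W^{1,\infty}(\Omega)$, or if \eqref{eq:H} holds, then \eqref{eq:S} holds.
\end{lemma}

\begin{proof}
Suppose first that $u^0\in W^{1,\infty}(\Omega)$. Then $u^0$ is constant along the
flow of the Lipschitz field $f'(u^0)$, and this flow is bi-Lipschitz uniformly for
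$t\le T$. Hence $u^0(t)$ is bounded in $H^1(\R)$. Together with
$\partial_tu^0=-f'(u^0)\partial_xu^0$, this gives $u^0\in H^1(\Omega)$.

Now suppose \eqref{eq:H}. The function $z^\eps=v^\eps-f(u^\eps)$ solves
\[
  \partial_tz^\eps+z^\eps/\eps=-a^2\partial_xu^\eps-f'(u^\eps)\partial_tu^\eps,
\]
so $|z^\eps|\le\|z^\eps(0)\|_{L^\infty}+\eps(a^2+L)M\to0$. By the
Arzel\`a--Ascoli theorem, a subsequence of $u^\eps$ converges locally uniformly to
a weak solution of \eqref{eq:law} whose $W^{1,\infty}$ norm is at most $M$. A
Lipschitz weak solution is an entropy solution, by the chain rule. Bounded entropy
solutions with a $C^1$ flux are determined by their initial data
\cite{Kruzhkov}. So the limit is $u^0$, and the first case applies.
\end{proof}

\begin{remark}\label{rem:data}
Two conventions of Section~\ref{sec:setting} can be dropped.

(a) For $\eps>1$, use $zw\le z^2+w^2/4$ in Theorem~\ref{thm:main} and
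$zr_v\le z^2+r_v^2/4$ in Proposition~\ref{prop:stab}. All estimates then hold with
$\eps$ replaced by $1$ on their right-hand sides, so \eqref{eq:target} holds for
every $\eps>0$.

(b) The analysis in \cite{LTYZ} is set up with equilibrium data, but Lemma~3.9
there allows $v(0)=f(u_0)+\zeta$, where $\zeta$ is a fixed bounded profile times a
continuous factor $\omega(\eps)$ with $\omega(0)=0$. For $H^1$ data, $\zeta$ is
then bounded in $H^1(\R)$ for $\eps\le1$. Replace $v_\theta$ by
$v_\theta-\exp(-t/\eps)\zeta$. This leaves $u_\theta$ and $\Res_v$ unchanged, turns
the initial residual into the one of Section~\ref{sec:setting}, and changes
$\Res_u$ by at most $\sqrt{\eps/2}\,\|\zeta'\|$ in $L^2(\Omega)$. Thus
\eqref{eq:main}, \eqref{eq:main2}, and Corollary~\ref{cor:free}(ii) hold with the
additional term $C\|\zeta'\|\sqrt\eps$. The proof of Lemma~\ref{lem:S} is unchanged.
\end{remark}

%======================================================================
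\begin{thebibliography}{99}

\bibitem{AMT}
C.~Arvanitis, C.~Makridakis, and A.~E. Tzavaras,
\emph{Stability and convergence of a class of finite element schemes for
hyperbolic systems of conservation laws},
SIAM J. Numer. Anal., 42 (2004), pp.~1357--1393.

\bibitem{Bouchut}
F.~Bouchut,
\emph{Construction of BGK models with a family of kinetic entropies for a given
system of conservation laws},
J. Statist. Phys., 95 (1999), pp.~113--170.

\bibitem{CLL}
G.-Q. Chen, C.~D. Levermore, and T.-P. Liu,
\emph{Hyperbolic conservation laws with stiff relaxation terms and entropy},
Comm. Pure Appl. Math., 47 (1994), pp.~787--830.

\bibitem{Dafermos}
C.~M. Dafermos,
\emph{The second law of thermodynamics and stability},
Arch. Rational Mech. Anal., 70 (1979), pp.~167--179.

\bibitem{DiPerna}
R.~J. DiPerna,
\emph{Uniqueness of solutions to hyperbolic conservation laws},
Indiana Univ. Math. J., 28 (1979), pp.~137--188.

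\bibitem{GMP}
J.~Giesselmann, C.~Makridakis, and T.~Pryer,
\emph{A posteriori analysis of discontinuous Galerkin schemes for systems of
hyperbolic conservation laws},
SIAM J. Numer. Anal., 53 (2015), pp.~1280--1303.

\bibitem{JinXin}
S.~Jin and Z.~Xin,
\emph{The relaxation schemes for systems of conservation laws in arbitrary space
dimensions},
Comm. Pure Appl. Math., 48 (1995), pp.~235--276.

\bibitem{Kruzhkov}
S.~N. Kru\v{z}kov,
\emph{First order quasilinear equations in several independent variables},
Math. USSR-Sb., 10 (1970), pp.~217--243.

\bibitem{LiuWarnecke}
H.~Liu and G.~Warnecke,
\emph{Convergence rates for relaxation schemes approximating conservation laws},
SIAM J. Numer. Anal., 37 (2000), pp.~1316--1337.

\bibitem{LTYZ}
E.~Lorin, Y.~Tang, X.~Yang, and Y.~Zhu,
\emph{A Jin--Xin relaxation gradual convergence method for conservation-law PINNs},
arXiv:2608.22493, 2026.

\bibitem{Mahmoud}
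C.~Mahmoud,
\emph{Relative entropy analysis of the Jin--Xin model: Theory and numerics},
arXiv:2607.19878, 2026.

\bibitem{MT}
A.~Miroshnikov and K.~Trivisa,
\emph{Stability and convergence of relaxation schemes to hyperbolic balance laws
via a wave operator},
J. Hyperbolic Differ. Equ., 12 (2015), pp.~189--219.

\bibitem{Natalini}
R.~Natalini,
\emph{Convergence to equilibrium for the relaxation approximations of
conservation laws},
Comm. Pure Appl. Math., 49 (1996), pp.~795--823.

\bibitem{Raissi}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis,
\emph{Physics-informed neural networks: A deep learning framework for solving
forward and inverse problems involving nonlinear partial differential equations},
J. Comput. Phys., 378 (2019), pp.~686--707.

\bibitem{Serre}
D.~Serre,
\emph{Relaxations semi-lin\'eaire et cin\'etique des syst\`emes de lois de
conservation},
Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 17 (2000), pp.~169--192.

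\bibitem{Tzavaras}
A.~E. Tzavaras,
\emph{Relative entropy in hyperbolic relaxation},
Commun. Math. Sci., 3 (2005), pp.~119--132.

\end{thebibliography}

\end{document}
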